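# The Exact Minimax Tracking Cost of MRAC with an Unknown High-Frequency Gain in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several model reference adaptive control (MRAC) schemes work without knowledge of the high-frequency gain $k_p$. This paper determines how much tracking error that ignorance must cause. The plant is continuous-time, single-input single-output and minimum phase, with known order and any known relative degree. White noise of known intensity $q$ enters through a known observer polynomial. The $N+1$ unknown coefficients range over a compact region on which a generic coprimeness condition holds, and the input is not penalized. For every bounded continuous reference, with no excitation condition, we find the minimax expected integral squared tracking error on $[0,T]$, up to an additive term that vanishes as $T\to\infty$. In the limit, not knowing the sign of $k_p$ costs exactly $2q\ln 2$. For the zero reference the minimax cost is $q(N\ln T+\ln\ln T)$ plus an explicit constant plus $o(1)$. The iterated logarithm is absent when $k_p$ is known. The bound is attained asymptotically by a singularity-free law with a piecewise constant tuning gain.

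## I. Introduction

Classical MRAC requires the sign of the high-frequency gain $k_p$ [1]. This requirement has been removed by Nussbaum gains [2], by modification of the estimates [3], and by hysteresis switching [4]. Zhang, Zhang and Sun [5] recently proposed to remove it by combining a linear regression with a piecewise constant tuning gain. Their simulations show a worse transient when the initial sign is wrong. These designs aim at boundedness and convergence. They do not tell us how much of such a transient is due to the design and how much is unavoidable.

With noise present, this becomes a question about optimal cost. For discrete-time self-tuning regulators, the optimal leading term, a multiple of $\ln T$, goes back to Lai [6] and Lai and Wei [7]. Guo [8] proved a logarithm law for least squares. The sharpest result that we know for an unknown gain is due to Liu [9]. In our notation, the cost of the discrete-time least-squares regulator is almost surely
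$$q\{N\ln T+\ln(\mathcal E+\ln T)\}+O\big(\sqrt{\ln T\,\ln\ln\ln T}\big),$$
where $\mathcal E$ measures the reference energy. This concerns one algorithm, and its remainder is larger than both $\ln\ln T$ and the effect of the sign. Information-theoretic lower bounds for adaptive control appear in [10], and sharp minimax laws for an episodic problem with an input penalty appear in [11]. To our knowledge, the minimax cost of adaptive tracking with an unknown gain has not been determined beyond its leading term.

We determine it, for the continuous-time model of Section II, up to $o(1)$. Two known ideas are the starting point. First, causal estimation error in white noise equals information, also under feedback [12], [13]. See [14] for minimax filtering and [15] for entropy in adaptive regulation. Second, the minimax information of a regular statistical model is given by its Jeffreys volume [16]. The second idea does not apply directly. The controller chooses the data, and the information matrix under perfect tracking can be singular. The contributions are as follows.

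(i) Under Assumptions (A1)–(A4) below, one formula gives the minimax cost for all bounded continuous references (Theorem 1). The lower bound covers all admissible causal controllers, including switching, probing and randomized ones.

(ii) We show that the errors of a nearly optimal controller themselves generate information about $\ln|k_p|$. For the zero reference this information is asymptotically $N\ln T$. It corrects the Jeffreys volume and produces an unavoidable $\ln\ln T$ term.

(iii) We obtain the exact limiting price of the unknown sign. It is independent of the order, the relative degree, the open-loop poles and the reference (Corollary 1).

Section II states the problem. Section III contains the design and its analysis. Section IV evaluates an example, and Section V concludes.

**Notation:** $G(s)[u]$ is the output of the filter $G(s)$ started at rest. We write $\langle a,b\rangle_t=\int_0^t ab$ and $\|a\|_t^2=\int_0^t|a|^2$, and omit the subscript when $t=T$. Quadratic forms are identified with symmetric matrices. The relation $a\asymp b$ means that $a/b$ lies between positive constants. Euler's number is $\mathrm e$.

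## II. Problem statement

### A. System model

Let $P(s)$ and $Z(s)$ be monic of degrees $n$ and $m$, with relative degree $n^*=n-m\ge1$. Let $\Omega(s)$ be monic and Hurwitz of degree $n$, and put $A=\Omega-P$ and $B=k_pZ$. The plant starts at rest and obeys
$$P(s)[y]=B(s)[u]+\sqrt q\,A(s)[\dot\nu],\qquad dz=y\,dt+\sqrt q\,d\nu. \tag{1}$$
Here $\nu$ is a standard Wiener process, $q>0$, and only $z$ is measured. The polynomial $P$ may be unstable.

For $q=0$, (1) is the plant of [5]. For $q>0$, it is an innovations model with observer polynomial $\Omega$, the continuous-time counterpart of the ARX model used in self-tuning control.

Put $N=n+m$ and define the measurable signals
$$w=\frac{s^m}{\Omega}[u],\qquad x=\Big(\big(\tfrac{s^i}{\Omega}[u]\big)_{0\le i<m},\ \big(\tfrac{s^i}{\Omega}[\dot z]\big)_{0\le i<n}\Big)\in\mathbb R^N.$$
Since $\Omega y=Bu+A\dot z$, we have the linear regression
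$$y=k_pw+\vartheta^\top x=\theta^\top\phi,\qquad \theta=(k_p,\vartheta),\quad\phi=(w,x), \tag{2}$$
where $\vartheta$ lists the non-leading coefficients of $B$ and the coefficients of $A$.

### B. Control objective and design conditions

The reference $y^*$ is any deterministic continuous function with $|y^*|\le Y$. The output of a stable, strictly proper reference model with bounded input is an example. Put $e=y-y^*$. We assume the following.

**(A1)** $Z$ is Hurwitz and $k_p\ne0$.

**(A2)** $n$, $n^*$, $\Omega$ and $q$ are known.

**(A3)** $Z$ and $\Omega-P$ have no common root.

**(A4)** $\theta$ belongs to a known compact set $\mathcal K$ on which (A1) and (A3) hold. This set has nonempty interior, and its boundary has Lebesgue measure zero.

Let $\mathcal O$ be the open set defined by (A1) and (A3). Assumption (A3) is generic, is vacuous for $m=0$, and corresponds to the coprimeness condition in [9]. The set $\mathcal K$ may contain gains of both signs.

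A controller is a nonanticipative functional of $z$ and of an independent random seed. It may depend on $T$, $\mathcal K$ and the entire reference. It is *admissible* if, for every $\theta\in\mathcal K$, the closed loop has a weak solution on $[0,T]$ with $\|u\|<\infty$ almost surely. The objective is to determine
$$R_T^*(\mathcal K)=\inf_{\text{admissible}}\ \sup_{\theta\in\mathcal K}R_T(\theta),\qquad R_T(\theta)=\mathbb E_\theta\int_0^Te^2\,dt.$$
As in the classical theory of maximally achievable accuracy [17], control effort is not charged.

### C. Technical issues

**Information under perfect tracking.** Eliminating $u$ from $x$ by means of (1) gives
$$x=F_\theta(s)[y]+\sqrt q\,G_\theta(s)[\dot\nu], \tag{3}$$
where
$$F_\theta=\Big(\big(\tfrac{s^iP}{\Omega B}\big)_{i<m},\big(\tfrac{s^i}{\Omega}\big)_{i<n}\Big),\qquad G_\theta=\Big(\big(-\tfrac{s^iA}{\Omega B}\big)_{i<m},\big(\tfrac{s^i}{\Omega}\big)_{i<n}\Big).$$
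Both filters are stable and strictly proper.

Let $\Sigma_\theta$ be the steady-state covariance of $G_\theta[\dot\nu]$. It is positive definite. Indeed, $v^\top G_\theta=0$ is an identity $A_vB=B_vA$ with $\deg B_v<m$, where $v$ lists the coefficients of $B_v$ and $A_v$. By (A3), $B_v=A_v=0$.

With $g=F_\theta[y^*]$, define
$$\mathcal E=\frac{\|y^*\|^2}{q},\quad b=\frac{\langle g,y^*\rangle}{q},\quad X=T\Sigma_\theta+\frac1q\int_0^Tgg^\top dt,\quad D=\mathcal E-b^\top X^{-1}b.$$
Under perfect tracking, $X$ describes the information about $\vartheta$, and $D$ describes the remaining information about $\ln|k_p|$. If $y^*=0$, then $D=0$: the ideal law $w=-\vartheta^\top x/k_p$ does not change when $\theta$ is rescaled. The correct volume element will turn out to be
$$j_T(\theta)=\frac{\sqrt{(D+N\ln T)\det X}}{|k_p|}. \tag{4}$$
We set
$$\Phi_T(\mathcal K)=2\ln\int_{\mathcal K}j_T(\theta)\,d\theta-(N+1)\ln(2\pi\mathrm e). \tag{5}$$

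**Questions to be resolved.**

(i) How can the gain estimate pass through zero at a total extra cost $o(1)$?

(ii) How much information about $k_p$ does the closed loop generate when the reference supplies little or none?

(iii) Can a different controller do better by generating more information, or less?

## III. Output feedback design and minimax cost

Dividing all signals by $\sqrt q$ reduces the problem to $q=1$, which we assume in the design and proofs. Put
$$L=\ln T,\qquad\Lambda=\mathcal E+L,$$
and take $T$ large. Constants $C$ and terms $o(1)$ are uniform in the plant, the reference and the controller. They may depend on $\mathcal K$, $\Omega$, $Y$, and on auxiliary quantities $\chi,\delta,C_0$ that are fixed before $T\to\infty$.

The impulse responses of $F_\theta$ and $G_\theta$, and their $\theta$-derivatives, decay exponentially, uniformly on compact subsets of $\mathcal O$. Thus (2) and (3) give, for stopping times $\tau\le t\le T$,
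$$\mathbb E_\theta\|\phi\|_\tau^2\le C\big(t+\mathbb E_\theta\|e\|_\tau^2\big). \tag{6}$$

Around the true parameter we use the coordinates $\theta'=(1+c)\theta+(0,v)$. Their Jacobian is $|k_p|$, and $(\theta'-\theta)^\top\phi=cy+v^\top x$. Define
$$\Gamma_t(c,v)=\|cy+v^\top x\|_t^2,\qquad Q(c,v)=\|cy^*+v^\top g\|^2+Tv^\top\Sigma_\theta v+NLc^2.$$
Then $\min_vQ(1,v)=D+NL$ and $\det Q=k_p^2j_T^2$. Moreover, on compact subsets of $\mathcal O$,
$$Q(c,v)\asymp\Lambda c^2+T|v|^2,\qquad j_T\asymp T^{N/2}\Lambda^{1/2},\qquad|\nabla\ln j_T|\le C. \tag{7}$$

To verify (7), write $D=\min_v(\|y^*+v^\top g\|^2+Tv^\top\Sigma_\theta v)$ and note that $\|g\|\le C\|y^*\|$. For $|v|$ below a small constant, the first term is at least $\mathcal E/4$. Otherwise the second is at least $\mathcal E/C$, because $\mathcal E\le CT$. Hence $D\asymp\mathcal E$. Now use $Q\ge(D+NL)c^2$, $Q\ge T|v|^2/C$, $|\nabla X|\le CT$ and $|b|+|\nabla b|\le C\mathcal E$.

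### A. Development of the parameter update law

For a probability density $\mu(\theta')\le C\mathrm e^{-|\theta'|^2/2}$, define the probability density
$$\mu_t(\theta')\propto\mu(\theta')\exp\Big(\theta'^\top\!\int_0^t\phi\,dz-\tfrac12\|\theta'^\top\phi\|_t^2\Big). \tag{8}$$
The estimate $\bar\theta(t)=(\bar k(t),\bar\vartheta(t))$ is its mean. It is a smooth function of the least-squares statistics $\int\phi\,dz$ and $\int\phi\phi^\top dt$. Put $\bar y=\bar\theta^\top\phi$. For the analysis, set
$$M_t=\int\exp\Big(\int_0^t(\theta'-\theta)^\top\phi\,d\nu-\tfrac12\|(\theta'-\theta)^\top\phi\|_t^2\Big)\mu(\theta')\,d\theta'.$$
Thus $\mu_t(\theta)=\mu(\theta)/M_t$. The next lemma is the form of the identity of [12], [13] that we need.

**Lemma 1.** *For any controller, as long as the solution exists,*
$$-2\ln M_t=\|\bar y-y\|_t^2-2\int_0^t(\bar y-y)\,d\nu. \tag{9}$$
*If the controller is admissible and $\theta$ is drawn from a density $\mu$ supported in $\mathcal K$, then $\mu_t$ is the conditional density of $\theta$ given the seed and the observations up to time $t$.*

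*Proof:* Itô's formula gives $dM_t=M_t(\bar y-y)\,d\nu$, which implies (9).

The regressor is a functional of the seed and of $z$ that does not involve $\theta$. Stop when $\|\phi\|_t$ reaches a fixed level. By Girsanov's theorem [18], the exponential in (8) is then the likelihood relative to Wiener measure. Apply Bayes' formula and let the level tend to infinity. ∎

### B. Construction of the control law and the tuning gain

Let $K=1+\max_{\mathcal K}|k_p|$. Let $\mu^\circ$ be the product of the uniform density on $[-K,K]$ and the standard Gaussian density on $\mathbb R^N$. Fix $\delta\in(0,1)$ and a smooth function $0\le\chi\le1$ that equals one on $\mathcal K$ and has compact support in $\mathcal O\cap\{|k_p|<K\}$. The controller uses the prior
$$\mu=(1-\delta)\frac{\chi j_T}{\int\chi j_T}+\delta\mu^\circ. \tag{10}$$
By (7), on the slab $|k_p|\le K$ we have
$$\mu=\exp(\psi-|\vartheta|^2/2),\qquad|\psi|+|\nabla\psi|\le C. \tag{11}$$

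Put $h=y^*-\bar\vartheta^\top x$. Certainty equivalence would require $w=h/\bar k$, which may be singular. Instead, let $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $\bar k$ or $h$ differs by $1/T$ from its value at $t_i$. Define the tuning gain and the set point by
$$\sigma_i=\begin{cases}1/T,&\bar k(t_i)\ge0,\\-1/T,&\bar k(t_i)<0,\end{cases}\qquad w_i=\frac{h(t_i)}{\bar k(t_i)+\sigma_i}.$$
On $[t_i,t_{i+1})$, generate the input from
$$(s+\lambda_i)^{n^*}(w-w_i)=0,\qquad u=\Omega(s)s^{-m}[w], \tag{12}$$
keeping $w,\dots,w^{(n^*-1)}$ continuous at $t_i$. No measurement is differentiated.

For fixed initial data, the solution of (12) satisfies $\|w-w_i\|_{L^2(t_i,\infty)}=O(\lambda_i^{-1/2})$. Let $\lambda_i$ be the least positive integer for which
$$|\bar k(t_i)+\sigma_i|\,\|w-w_i\|_{L^2(t_i,\infty)}\le2^{-i-1}/T.$$
The use of a piecewise constant tuning gain is suggested by [5]. Its additive form here is closer to the gain modification of Guo and Chen [19].

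**Lemma 2.** *For large $T$, the controller (8), (10), (12) is admissible. For $\theta\in\mathcal K$ it satisfies*
$$R_T(\theta)\le CL,\qquad\mathbb E_\theta\|\bar y-y^*\|^2\le C/T,\qquad R_T(\theta)\le-2\mathbb E_\theta\ln M_T+o(1).$$

*Proof:* *Step 1: Two pathwise bounds.* On $[t_i,t_{i+1})$,
$$\bar y-y^*=(\bar k-\bar k(t_i)-\sigma_i)w+(\bar k(t_i)+\sigma_i)(w-w_i)+h(t_i)-h.$$
Consequently,
$$\|\bar y-y^*\|_t\le T^{-1}\big(2\|w\|_t+1+\sqrt T\big). \tag{13}$$

Next, restrict the integral defining $M_t$ to the ellipsoid $Q+\Gamma_t\le1$. By (7) and (11), $\mu\ge1/C$ there. The ellipsoid is symmetric, so the average of the exponent over it is at least $-1/2$. Jensen's inequality gives
$$-2\ln M_t\le\ln\det(Q+\Gamma_t)+C. \tag{14}$$

*Step 2: Existence and cost.* The solution exists up to $t_\infty=\lim t_i$. Let $\tau$ be the minimum of $T$, $t_i$, and the first time at which $\|\phi\|_t+|\int_0^t\phi\,d\nu|=i$. Then $\rho^2=\mathbb E_\theta\|e\|_\tau^2$ is finite.

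By (6), (9), (14) and concavity of the logarithm, $\mathbb E_\theta\|\bar y-y\|_\tau^2\le C\ln(T+\rho^2)$. Together with (13), this gives
$$\rho\le C\sqrt{\ln(T+\rho^2)}+CT^{-1}(\sqrt T+\rho).$$
Hence $\rho^2\le CL$, uniformly in $i$.

It follows that $\phi$ has finite energy up to $t_\infty\wedge T$. The statistics in (8) therefore have finite limits at that time, and so does $x$, by (3). Thus $\bar k$ and $h$ have limits, which rules out $t_\infty\le T$.

This proves admissibility and the first estimate. The second follows from (6) and (13). The stochastic integral in (9) is now square integrable, so $\mathbb E_\theta\|\bar y-y\|^2=-2\mathbb E_\theta\ln M_T$. The triangle inequality gives the third estimate. ∎

### C. Information generated in closed loop

For an arbitrary admissible controller, define
$$\Upsilon=\Big(I+\int_0^txx^\top\Big)^{-1},\quad S=\int_0^tx\,d\nu,\quad U=S^\top\Upsilon S,\quad f=x^\top\Upsilon S.$$
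The signal $f$ is the noise-induced prediction error of least squares when $k_p$ is known. Also define
$$J(t)=1+\min_v\big(\|w-v^\top x\|_t^2+|v|^2\big),\qquad\zeta=w-x^\top\Upsilon\langle x,w\rangle_t.$$
Differentiation gives $\dot J=\zeta^2$ and
$$d(\Upsilon S)=\Upsilon x\,(d\nu-f\,dt),\qquad\int_t^T|\Upsilon x|^2\le\operatorname{tr}\Upsilon(t), \tag{15}$$
$$U(t)+\|f\|_t^2=\ln\det\Upsilon^{-1}(t)+2\int_0^tf\,d\nu. \tag{16}$$
By localization, (16) implies
$$\mathbb E_\theta\|f\|_t^2\le\mathbb E_\theta\ln\det\Upsilon^{-1}(t). \tag{17}$$

We compare the actual information $\Gamma_T$ with $Q$ through
$$\Delta=\sup_{(c,v)\ne0}\Big|\sqrt{\Gamma_T(c,v)/Q(c,v)}-1\Big|.$$

**Lemma 3.** *Let an admissible controller satisfy $R_T(\theta)\le C_0L$ at $\theta\in\mathcal K$. Then*
$$\mathbb E_\theta\ln\det\Upsilon^{-1}(T)\ge\ln\det X-o(1). \tag{18}$$
*Furthermore, outside an event of probability at most $C\Lambda^{-1/8}$, the following hold.*

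*(i) If $\mathcal E\ge L^2$, then $\Delta=o(1)$.*

*(ii) If $\mathcal E<L^2$, then $\sup_{t\le T}U(t)\le C\ln^2L$ and $\Delta\le o(1)+C\|e+f\|/\sqrt\Lambda$.*

*Proof:* Write $\xi=G_\theta[\dot\nu]$, so that $x=g+\xi+F_\theta[e]$. We use Lemmas 5 and 6 of the Appendix.

*Step 1: Comparison with perfect tracking.* Put $Q_0=Q-NLc^2$ and $a=cy^*+v^\top g$. Then
$$\|a+v^\top\xi\|^2-Q_0=2\langle a,v^\top\xi\rangle+v^\top\Big(\int_0^T\xi\xi^\top-T\Sigma_\theta\Big)v.$$
The function $a$ lies in a deterministic space of dimension at most $N+1$. Apply Lemma 6 to an orthonormal basis of that space, and divide by $\sqrt{Q_0}\ge\max(\|a\|,\sqrt T|v|/C)$. Adding the terms that contain $e$, we obtain, for all $(c,v)$,
$$\big|\sqrt{\Gamma_T}-\sqrt{Q_0}\big|\le(|c|+|v|)\kappa, \tag{19}$$
where $\kappa$ is a random variable with $\mathbb E_\theta\kappa^2\le CL$.

Outside an event of probability $CLT^{-1/2}$ we have $\kappa\le T^{1/4}$. Taking $c=0$ then gives
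$$\|v^\top x\|^2=(1+O(T^{-1/4}))\,v^\top Xv. \tag{20}$$
Since $\det\Upsilon^{-1}\ge1$ always and $\ln\det X\le CL$, this proves (18).

If $\mathcal E\ge L^2$, then $\kappa\le\Lambda^{3/8}$ outside an event of probability $C\Lambda^{-1/4}$. Also $\Lambda\le CT$ and $Q_0=(1+o(1))Q$. Thus (7) and (19) prove (i).

*Step 2: Bounds uniform in time.* From now on let $\mathcal E<L^2$, and put $t_*=L^{20}$. The events discarded below have total probability $O(L^{-1/4})$, which is $O(\Lambda^{-1/8})$.

By Markov's inequality we may assume $\|y\|\le L^2$, so that $\|x-\xi\|\le CL^2$. Apply Lemma 6 and Chebyshev's inequality to $\int_0^t\xi\xi^\top$ at the times $2^it_*$. The failure probabilities sum to $O(1/t_*)$. By monotonicity between these times,
$$tI/C\preceq\Upsilon^{-1}(t)\preceq CtI,\qquad t_*\le t\le T. \tag{21}$$

Apply the first inequality of Lemma 5(i) to the entries of $S$ at these $O(L)$ times, truncated at $T$. It gives $|S(t)|^2\le Ct\ln^2L$ on $[t_*,T]$. The second inequality and (16) give $U\le\ln\det\Upsilon^{-1}(t_*)+\ln^2L$ on $[0,t_*]$. Therefore
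$$\sup_{t\le T}U\le C\ln^2L,\qquad|\Upsilon S|\le Ct^{-1/2}\ln L\quad(t\ge t_*). \tag{22}$$

By (6) and (17), $\mathbb E_\theta\|f\|^2\le CL$ and $\mathbb E_\theta\|f\|_{t_*}^2\le C\ln L$. We may thus assume $|\int_0^Tf\,d\nu|\le L^{3/4}$ and $\|f\|_{t_*}\le L^{1/4}$. Then (16), (21) and (22) yield
$$\|f\|^2=NL+o(L). \tag{23}$$

*Step 3: Asymptotic orthogonality of $x$, $y^*$ and $f$.* Summing over dyadic intervals and using (21) and (22),
$$|\langle x,f\rangle|\le\|x\|_{t_*}\|f\|_{t_*}+C\ln L\int_{t_*}^T|x|^2t^{-1/2}dt\le C\sqrt T\ln L=o(\sqrt{T\Lambda}).$$

Put $H(t)=\int_{t_*}^ty^*x$. The contribution of $x-\xi$ to $H$ is at most $CL^3$, and Lemma 6 controls that of $\xi$. We may therefore assume $\sup|H|\le L^4$. With (21), this gives $|\langle x,y^*\rangle|\le CL^{11}=o(\sqrt T)$.

Integration by parts and (15) give
$$\int_{t_*}^Ty^*f\,dt=(H^\top\Upsilon S)(T)-\int_{t_*}^TH^\top\Upsilon x\,(d\nu-f\,dt).$$
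By (15) and (21), $H^\top\Upsilon x$ has norm at most $CL^{-6}$ on $[t_*,T]$. Hence the right side is $O(1)$, by (22), (23) and Lemma 5(i). The integral over $[0,t_*]$ is at most $\sqrt{\mathcal E}\,L^{1/4}$ in absolute value. Thus $\langle y^*,f\rangle=o(\Lambda)$.

Combining these three estimates with (7), (20), (23) and $|b|\le CL^2$, we find, uniformly in $(c,v)$,
$$\|c(y^*-f)+v^\top x\|^2=(1+o(1))\,Q(c,v).$$
Since $y=(y^*-f)+(e+f)$, assertion (ii) follows. ∎

It remains to show that $e$ is close to $-f$. We first do this for the proposed controller. Identity (24) below adapts a least-squares decomposition of Liu [9, eq. (4.5)] to the posterior mean.

**Lemma 4.** *Under the controller (8), (10), (12), $\Delta\to0$ in probability, uniformly in $\theta\in\mathcal K$ and in the reference.*

*Proof:* By Lemmas 2 and 3, it suffices to treat $\mathcal E<L^2$ and to show that $\|\bar y-y-f\|^2/\Lambda\to0$ in probability.

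Write $\theta'-\theta=(\alpha,\beta)$. By (11), $\mu_t$ is proportional to
$$\exp\Big(\alpha\int_0^tw\,d\nu+\beta^\top(S-\vartheta)-\tfrac12\|\alpha w+\beta^\top x\|_t^2-\tfrac12|\beta|^2+\psi\Big),$$
where $\alpha$ ranges over a bounded interval containing zero. The $\beta$-gradient of this density integrates to zero. Hence the means satisfy $\bar\beta=\Upsilon(S-\bar\alpha\langle x,w\rangle_t+r)$ with $|r|\le C$, and
$$\bar y-y-f=\bar\alpha\zeta+x^\top\Upsilon r. \tag{24}$$
The last term has bounded norm by (15).

Now integrate out $\beta$. Since $\psi$ and $\alpha$ are bounded, the density of $\alpha$ is within a constant factor of the Gaussian density $\mathcal N(\eta/J,1/J)$ conditioned on its interval, where
$$\eta=\int_0^tw\,d\nu-\langle x,w\rangle_t^\top\Upsilon(S-\vartheta).$$
The mode of this conditioned Gaussian lies between $0$ and $\eta/J$. Integration by parts shows that its second moment about the mode is at most $1/J$. Therefore
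$$|\bar\alpha|\le C\min\{1,\ |\eta|/J+J^{-1/2}\}.$$
With $\eta_*=\sup_{t\le T}|\eta|$ and $\dot J=\zeta^2$, we get
$$\|\bar\alpha\zeta\|^2\le C\int_1^{J(T)}\Big(\min\{1,\eta_*^2/J^2\}+\frac1J\Big)dJ\le C\big(\eta_*+\ln J(T)\big). \tag{25}$$

Substituting $k_pw=y-\vartheta^\top x$ gives $J(T)\le C(1+\|y\|^2)$ and
$$k_p\eta=\int_0^ty\,d\nu-(\langle x,y\rangle_t+\vartheta)^\top\Upsilon(S-\vartheta)-|\vartheta|^2.$$
Since $|\Upsilon^{1/2}\langle x,y\rangle_t|\le\|y\|$,
$$\eta_*\le C\sup_t\Big|\int_0^ty\,d\nu\Big|+C(1+\|y\|)\big(1+\sup_t\sqrt U\big).$$
We have $\mathbb E_\theta\|y\|^2\le C\Lambda$. Doob's inequality and Lemma 3(ii) show that the right side of (25) is $O(\sqrt\Lambda\ln L)$ in probability. This is $o(\Lambda)$. ∎

### D. Performance analysis

We can now prove the main result.

**Theorem 1.** *Let the plant (1) satisfy (A1)–(A4). As $T\to\infty$, uniformly over continuous references with $|y^*|\le Y$,*
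$$R_T^*(\mathcal K)=q\Big[2\ln\int_{\mathcal K}\frac{\sqrt{(D+N\ln T)\det X}}{|k_p|}\,d\theta-(N+1)\ln(2\pi\mathrm e)\Big]+o(1).$$

*Proof:* The bracket is $\Phi_T(\mathcal K)$. Step 1 proves the upper bound, and Steps 2–4 prove the lower bound.

*Step 1: Cost of the proposed controller.* Consider any sequence of horizons $T\to\infty$, plants in $\mathcal K$, and references. Put
$$\Xi=-2\ln M_T-2\ln\frac{j_T(\theta)}{\mu(\theta)}.$$
By (14), $\Xi\le C+(N+1)\ln(1+\operatorname{tr}Q^{-1}\Gamma_T)$. By (6), (7) and Lemma 2, the trace has bounded expectation. Hence the positive parts of $\Xi$ are uniformly integrable.

By Lemmas 4 and 5(ii), $W_T=Q^{-1/2}\int_0^T(y,x)\,d\nu$ converges in law to a standard Gaussian vector $W$. Substitute $(c,v)=Q^{-1/2}a$ in $M_T$ and restrict to $|a|\le\rho$, with $\rho$ fixed. Using (11) and $\det Q=k_p^2j_T^2$, we obtain
$$\Xi\le-2\ln\int_{|a|\le\rho}\exp\big(a^\top W_T-\tfrac12(1+\Delta)^2|a|^2\big)\,da+o(1).$$
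Apply the reverse Fatou lemma, and then let $\rho\to\infty$ by monotone convergence. This gives
$$\limsup\mathbb E_\theta\Xi\le-(N+1)\ln(2\pi)-\mathbb E|W|^2=-(N+1)\ln(2\pi\mathrm e).$$
By Lemma 2 and (10),
$$\sup_{\mathcal K}R_T\le2\ln\int\chi j_T-(N+1)\ln(2\pi\mathrm e)-2\ln(1-\delta)+o(1).$$
By (7), $\int\chi j_T/\int_{\mathcal K}j_T\to1$, uniformly in $T$ and the reference, as the support of $\chi$ shrinks to $\mathcal K$. Letting $\delta\to0$ as well proves the upper bound.

*Step 2: Every nearly optimal controller has $e$ close to $-f$.* For the lower bound it suffices to consider admissible controllers with $\sup_{\mathcal K}R_T\le\Phi_T+1$. Lemma 3 applies to them.

Now take a smooth nonzero function $0\le\chi\le1$ supported in the interior of $\mathcal K$, and draw $\theta$ from
$$\mu=\frac{\chi^2j_T}{\int\chi^2j_T}.$$
Let $\mathbb E$ include this draw, and let $\mathbb E_t$ be the conditional expectation given the data up to time $t$. By (7), $\mu\asymp\chi^2$ and $|\nabla\ln\mu|\le C(1+|\nabla\chi|/\chi)$. Thus $|\nabla\ln\mu(\theta)|^2$ is uniformly integrable.

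By (8), $\nabla_\vartheta\ln\mu_t(\theta)=S+\nabla_\vartheta\ln\mu(\theta)$. For fixed data, $e=\theta^\top\phi-y^*$ has $\vartheta$-gradient $x$. Integration by parts in the posterior, as in the van Trees inequality [20], gives
$$\mathbb E_t\big[e\,(S+\nabla_\vartheta\ln\mu)\big]=-x.$$
Multiply by $x^\top\Upsilon$, integrate in time, and take expectations. By (15) and the Cauchy–Schwarz inequality, the term containing $\nabla_\vartheta\ln\mu$ is $O(\sqrt L)$. Hence
$$\mathbb E\langle e,f\rangle=-\mathbb E\ln\det\Upsilon^{-1}(T)+O(\sqrt L).$$
Together with (17) and (18), this yields
$$\mathbb E\|e+f\|^2\le\mathbb E\|e\|^2-NL+C\sqrt L.$$

If $\mathcal E<L^2$, then $\Phi_T\le NL+C\ln L$, so the right side is at most $C\sqrt L$. Thus $\|e+f\|^2\le L^{3/4}$ outside an event of probability $CL^{-1/4}$. Lemma 3 now shows, for every reference, that
$$\Delta=o(1)\quad\text{outside an event of probability }C\Lambda^{-1/8}. \tag{26}$$

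*Step 3: The information determinant.* Put $\Pi=(I+\int_0^T\phi\phi^\top)^{-1}$. The Schur complement formula gives $\det\Pi^{-1}=J(T)\det\Upsilon^{-1}(T)$. Always $J\ge1$, and if $\Delta<1$, then
$$J(T)\ge k_p^{-2}\min_v\Gamma_T(1,v)\ge k_p^{-2}(1-\Delta)^2(D+NL).$$
Since $\Lambda^{-1/8}\ln\Lambda\to0$, (18) and (26) imply
$$\mathbb E\ln\det\Pi^{-1}\ge2\,\mathbb E\ln j_T(\theta)-o(1). \tag{27}$$
By (7) and (26), also $\Pi\to0$ in probability.

*Step 4: Conversion of information into cost.* Define
$$\hat\theta=\Pi\int_0^T\phi\,dz,\qquad V=(\theta-\hat\theta)^\top\Pi^{-1}(\theta-\hat\theta),\qquad\gamma=\theta+\nabla\ln\mu(\theta).$$
Then $\nabla\ln\mu_T(\theta)=-\Pi^{-1}(\theta-\hat\theta)+\gamma$. Another integration by parts gives
$$\mathbb E_TV=N+1+\mathbb E_T[(\theta-\hat\theta)^\top\gamma].$$
The Cauchy–Schwarz inequality yields $\sqrt{\mathbb E_TV}\le\sqrt{N+1}+\sqrt{\mathbb E_T\gamma^\top\Pi\gamma}$. We have $\Pi\preceq I$, $\Pi\to0$ in probability, and $|\gamma|^2$ uniformly integrable. Therefore
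$$\mathbb EV\le N+1+o(1). \tag{28}$$

By Lemma 1, $\bar y(t)$ is the conditional mean of $y(t)$. Its mean square error is therefore no larger than that of the deterministic function $y^*$. Use (9), and then the nonnegativity of the relative entropy of $\mu_T$ with respect to $\mathcal N(\hat\theta,\Pi)$:
$$\begin{aligned}\sup_{\mathcal K}R_T&\ge\mathbb E\|y-\bar y\|^2=2\,\mathbb E\ln\frac{\mu_T(\theta)}{\mu(\theta)}\\&\ge\mathbb E\ln\det\Pi^{-1}-(N+1)\ln(2\pi)-\mathbb EV-2\,\mathbb E\ln\mu(\theta)\\&\ge2\ln\int\chi^2j_T-(N+1)\ln(2\pi\mathrm e)-o(1).\end{aligned}$$
The last line uses (27), (28) and $\chi\le1$. Let $\chi$ increase to the indicator of the interior of $\mathcal K$. By (A4) and (7), the lower bound follows. ∎

**Corollary 1.** *Assume (A1)–(A4) for each parameter set below.*

*(i) Let $k_p>0$ on $\mathcal K^+$, and obtain $\mathcal K^-$ by replacing $k_p$ with $-k_p$ while keeping $P$ and $Z$. For every bounded continuous reference,*
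$$\lim_{T\to\infty}\big[R_T^*(\mathcal K^+\cup\mathcal K^-)-R_T^*(\mathcal K^+)\big]=2q\ln2.$$

*(ii) Let $\mathcal K$ consist of the plants with $k_1\le|k_p|\le k_2$ whose coefficients of $(Z,P)$ lie in a set $\mathcal K_0$. Let $\mathcal V$ be the integral over $\mathcal K_0$ of $\sqrt{\det\Sigma_\theta}$ at $k_p=1$. If $\mathcal E=o(T)$, then*
$$\frac{R_T^*(\mathcal K)}q=N\ln\frac T{2\pi\mathrm e}+\ln\frac{\mathcal E+N\ln T}{2\pi\mathrm e}+2\ln\Big(2\mathcal V\ln\frac{k_2}{k_1}\Big)+o(1).$$

*Proof:* For fixed $P$ and $Z$, the first $m$ entries of $F_\theta$ and $G_\theta$ are proportional to $1/k_p$, and the others do not depend on $k_p$. Thus $\det X$ is proportional to $k_p^{-2m}$, and $D$ is independent of $k_p$. Since $d\theta=|k_p|^m\,dk_p\,dZ\,dP$,
$$j_T\,d\theta=\frac{dk_p}{|k_p|}\;j_T\big|_{k_p=1}\,dZ\,dP.$$
Reflection therefore doubles the integral in (5), which proves (i). If $\mathcal E=o(T)$, then $X=T(\Sigma_\theta+o(1))$ and $D=(1+o(1))\mathcal E$, which proves (ii). ∎

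**Remark 1.** If $k_p$ is known, use a Gaussian prior on $\vartheta$ alone. The proof of Lemma 2, with (14) taken in the $v$ directions only, then gives a cost of at most $qN\ln T+O(1)$. The term $q\ln\ln T$ for the zero reference is therefore caused by the unknown gain.

**Remark 2.** Steps 3 and 4 show that $\hat\theta-\theta\to0$ in probability, under the prior used there, for every controller within $o(1)$ of the minimax cost. Such a controller generates data that identify $k_p$, including its sign, even when $y^*=0$. By contrast, the noise-free simulations in [5] exhibit tracking with estimates of the wrong sign.

**Remark 3.** Theorem 1 is a performance limit. The attaining controller uses $T$ and $\mathcal K$. Its regressors satisfy $\mathbb E_\theta\|\phi\|^2=O(T)$, but we claim no bound, uniform in $T$, on its input amplitude, bandwidth or update rate. The lower bound remains valid under any additional constraint on these quantities.

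## IV. Illustrative example

**Aircraft model.** The single-mode approximation of aircraft roll dynamics has $P=s+a$ and $Z=1$. Here $y$ is the roll rate and $k_p$ is the aileron effectiveness, whose sign is uncertain when aileron reversal is possible. Take the noise model (1) with $\Omega=s+\omega_0$. Let $a$ range over an interval of length $\ell$, let $k_1\le|k_p|\le k_2$, and let $y^*\equiv y_0$.

**Evaluation of the cost.** We have $N=1$, $F_\theta=G_\theta=1/\Omega$, $\Sigma_\theta=1/(2\omega_0)$ and $g=y_0(1-\mathrm e^{-\omega_0t})/\omega_0$. Hence
$$(D+\ln T)X=(1+o(1))\,\frac{T(y_0^2T/q+\ln T)}{2\omega_0}.$$
Theorem 1 gives
$$\frac{R_T^*}q=\ln\frac{T(y_0^2T/q+\ln T)}{2\omega_0}+2\ln\frac{\ell\ln(k_2/k_1)}{\pi\mathrm e}+o(1).$$

A nonzero command thus costs $2q\ln T+O(1)$, while regulation costs $q(\ln T+\ln\ln T)+O(1)$. Revealing the sign saves $2q\ln2$ in both cases. In the limit, this equals the saving from reducing the gain ratio $k_2/k_1$ to its square root.

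## V. Conclusion

For the minimum-phase plants (1) under (A1)–(A4), with no input penalty, we have determined the minimax tracking cost up to $o(1)$ for every bounded continuous reference. It is a Jeffreys volume, corrected by the information that the controller's own errors supply about the high-frequency gain. The unknown sign costs $2q\ln2$ in the limit, and the unknown magnitude forces an iterated logarithm even in regulation. Multivariable plants, an unknown observer polynomial and input penalties are not covered and remain for further study.

## Appendix: Two auxiliary lemmas

**Lemma 5** (standard; see [21]).

*(i) If $W$ is a real continuous local martingale starting at zero, with quadratic variation $[W]$, then for $a,b>0$,*
$$\mathbb P\Big(\sup_{t\le T}|W_t|\ge a,\ [W]_T\le b\Big)\le2\mathrm e^{-a^2/(2b)},\qquad\mathbb P\Big(\sup_{t\le T}\big(W_t-\tfrac12[W]_t\big)\ge a\Big)\le\mathrm e^{-a}.$$

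*(ii) If a sequence of continuous vector local martingales starting at zero has terminal quadratic covariation tending to $I$ in probability, then the terminal values converge in law to $\mathcal N(0,I)$.*

**Lemma 6.** *Let $\xi=G_\theta[\dot\nu]$, and let $a\in L^2[0,T]$ be deterministic. Uniformly for $\theta\in\mathcal K$ and $t\ge1$,*
$$\mathbb E|\langle a,\xi\rangle|^2\le C\|a\|^2,\qquad\mathbb E\sup_{\tau\le T}|\langle a,\xi\rangle_\tau|\le C\|a\|,\qquad\mathbb E\Big|\int_0^t\xi\xi^\top-t\Sigma_\theta\Big|^2\le Ct.$$

*Proof:* The process $\xi$ is centered Gaussian, and its covariance decays exponentially in the time lag. Young's inequality gives the first bound.

Applying that bound on subintervals gives $\mathbb E|\int_\tau^{\tau'}a\xi|^4\le C(\int_\tau^{\tau'}a^2)^2$. Kolmogorov's criterion [21], in the clock $\|a\|_\tau^2$, gives the second bound.

Finally, $\mathbb E\xi(t)\xi(t)^\top$ tends to $\Sigma_\theta$ exponentially. By the Gaussian fourth-moment formula, the entries of $\xi\xi^\top$ have exponentially decaying covariances. Integration gives the third bound. ∎
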